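# Generalized Wigner ensemble: the sharp range of the semicircle law under a determinant weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We weight a real symmetric Wigner matrix of size $n$ by $|\det X|^{2\mu_n}$, where $1/2\le\mu_n=o(n)$. For Gaussian entries, Bouali showed that the semicircle law survives. We determine how far this extends. The off-diagonal law is symmetric, with at most lognormal moment growth and no regularity of the tail. The diagonal law is symmetric, nonzero and sub-Gaussian. We find an explicit sharp threshold for $\mu_n$, which is $o(n)$ exactly when the off-diagonal law is not sub-Gaussian. On both sides of the threshold we compute the moment of the determinant up to a factor $e^{o(n\mu_n)}$, and we describe the spectrum through the lengths of the rows. For stretched exponential tails, the limit jumps from the semicircle to a law supported on two intervals.

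## 1 Introduction

The generalized $\beta$-Gaussian ensemble has density on $\mathbb R^n$ proportional to
$$e^{-n\sum_i\lambda_i^2}\prod_i|\lambda_i|^{2\mu_n}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .$$
For $\beta=1$ it is, up to scale, the spectrum of a GOE matrix weighted by $|\det|^{2\mu_n}$. Bouali [4, Theorem 4.1] finds its limiting density and energy when $\mu_n/n\to c$. For $c=0$ the limit is the semicircle, so no weight with $\mu_n=o(n)$ can move the spectrum.

Wigner's theorem holds for general entries, and we ask how much of this last statement does. Put $p=2\mu_n$, with $1\le p=o(n)$. Let the off-diagonal entries of $\sqrt n X$ be distributed as a symmetric variable $\xi$ of variance one. The full hypotheses are (H1)–(H3) in Section 4. Define
$$\ell(y)=\begin{cases}y,&0\le y\le1,\\ 1+\log y,&y\ge1,\end{cases}\qquad p_n^*=\inf_{x\ge2}\frac{-\log\mathbb P(|\xi|\ge x)}{\ell(x^2/n)} .$$
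We prove that the semicircle law holds if $\limsup p/p_n^*<1$ and fails if $\liminf p/p_n^*>1$. Thus the case $c=0$ of [4] extends in full exactly to sub-Gaussian $\xi$. The threshold comes from the formula
$$\mathbb E|\det X|^p=e^{-np/2+o(np)}\big(\mathbb E\,e^{p\,\ell(Y_1)}\big)^{n/2},\qquad Y_i=\Big(\sum_{j\ne i}X_{ij}^2-1\Big)_+ ,$$
which reduces the problem to a single row. We do not treat $c>0$.

Two earlier works are closest. Ben Arous, Bourgade and McKenna [1] obtain the exponential growth of $\mathbb E|\det X|$, and of products of a fixed number of determinants, for general entries. Bordenave and Caputo [3] prove a large deviation principle for the spectral measure when $-\log\mathbb P(|\xi|\ge x)\sim ax^\alpha$ with $\alpha<2$. They show that deviations are produced by a sparse matrix of large entries, through a free convolution. We borrow this mechanism, and their rate function would suggest the answer in our first example. The fluctuations of $\log|\det X|$ are studied in [5, 13].

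Here the order of the moment may grow and the tail may be irregular. Large entries placed on a perfect matching are then no longer enough. The lower bound uses sparse multiples of orthogonal matrices, built by the classical methods of orthogonal designs [7] and including the signed hypercube of [10]. The upper bound combines the inequalities of Hadamard and Finner [6]. Finner's inequality plays a similar role for random graphs in [11].

Sections 2 and 3 collect facts on logarithmic potentials and on independent entries. Section 4 describes the model, states the results and computes the energy. Section 5 proves Theorem 4.1 and treats the examples.

## 2 Logarithmic potential

Write $\nu_M$ for the empirical spectral measure of a symmetric matrix $M$, and $G_\nu(z)=\int(z-x)^{-1}\nu(dx)$. The real and imaginary parts of the functions $(z-x)^{-1}$, $\operatorname{Im}z\ge2$, span a dense subspace of $C_0(\mathbb R)$.

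Let $\sigma$ be the semicircle law on $[-2,2]$. The free convolution $\nu\boxplus\sigma$ satisfies [2, 12]
$$G_{\nu\boxplus\sigma}(z)=G_\nu\big(z-G_{\nu\boxplus\sigma}(z)\big).\tag{2.1}$$
Since $|G_\nu'|\le1/4$ on $\{\operatorname{Im}z\ge2\}$, for such $z$ we have
$$|G_{\nu\boxplus\sigma}(z)-G_{\nu'\boxplus\sigma}(z)|\le\tfrac43\sup_{|w-z|\le1/2}|G_\nu(w)-G_{\nu'}(w)|.\tag{2.2}$$

The function $\ell$ is increasing, concave, subadditive and 1-Lipschitz. Moreover,
$$\ell(y)-1=\max_{t\ge0}\big(\log(y+t)-t\big),\qquad \ell(ay)\le\ell(y)+\log a\quad(a\ge1).\tag{2.3}$$
Put $f_v(x)=\log(x^2+v^2)$.

**Proposition 2.1.** *Let $\nu$ have compact support and let $0<\eta\le1$. There is $v\in[\eta,2]$, depending measurably on $\nu$, such that*
$$\int f_\eta\,d(\nu\boxplus\sigma)\le\int f_v\,d\nu-(v-\eta)^2 .$$
*Also $\left|\int f_V\,d(\nu\boxplus\sigma)-\int f_V\,d\nu\right|\le V^{-2}$ for every $V>0$.*

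**Proof.** Let $\nu_s$ be the free convolution of $\nu$ with the semicircle of variance $s$. Its Cauchy transform $G$ solves $\partial_sG+G\,\partial_zG=0$. Hence $\Phi(s,v)=\int f_v\,d\nu_s$ satisfies
$$\partial_s\Phi=-\operatorname{Re}\big(G(iv)^2\big)\le\tfrac14(\partial_v\Phi)^2,\qquad 0\le\partial_v\Phi\le2/v .$$
The equality gives the second assertion.

For the first we use the usual Hopf–Lax argument. Solve $v'=-\frac12\partial_v\Phi$ backwards from $v(1)=\eta$. Then $\eta\le v(0)\le\sqrt{\eta^2+2}$ and $\frac d{ds}\Phi(s,v(s))\le-v'(s)^2$. Integrate, and use $\int_0^1v'^2\ge(v(0)-\eta)^2$. ∎

For $y_1,\dots,y_n\ge0$, put
$$\rho[y]=\frac1{2n}\sum_i\big(\delta_{\sqrt{y_i}}+\delta_{-\sqrt{y_i}}\big).$$
The next result describes near equality in Hadamard's inequality.

**Proposition 2.2.** *Let $A$ be real symmetric with zero diagonal. Let $Z_i=(A^2)_{ii}$ and $0<v\le2$, and put*
$$d(A,v)=\frac1n\sum_i\log(Z_i+v^2)-\frac1n\log\det(A^2+v^2)\ge0 .$$
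*For each compact subset $\mathcal K$ of the upper half-plane and each $\varepsilon\in(0,1]$,*
$$\sup_{\mathcal K}|G_{\nu_A}-G_{\rho[Z]}|\le C_{\mathcal K}\Big(\varepsilon+\sqrt{d(A,v)}/\varepsilon\Big).$$

**Proof.** Put $D=\operatorname{diag}(Z_i)$, $S=A^2+v^2$, $\Delta=D+v^2$ and $T=S^{1/2}\Delta^{-1/2}$. The eigenvalues $c_k$ of $T^\top T$ sum to $n$, so
$$\sum_k(c_k-1-\log c_k)=n\,d(A,v).$$
The singular values of $T-T^{-\top}$ are $|c_k^{1/2}-c_k^{-1/2}|$. At most $Cn\,d(A,v)/\varepsilon^2$ of them exceed $\varepsilon$.

Since $A$ has zero diagonal, $G_{\nu_A}(z)-G_{\rho[Z]}(z)=\frac1n\operatorname{tr}E$, where
$$\begin{aligned}E&=(z-A)^{-1}-(z+A)(z^2-D)^{-1}\\&=\big[(z-A)^{-1}S^{1/2}\big]\,(T-T^{-\top})\,\big[\Delta^{1/2}(z^2-D)^{-1}\big].\end{aligned}$$
Both bracketed factors have norm at most $C_{\mathcal K}$. So all but $Cn\,d(A,v)/\varepsilon^2$ singular values of $E$ are at most $C_{\mathcal K}\varepsilon$. The first expression shows that the columns of $E$ are bounded, so $\|E\|_{\rm HS}\le C_{\mathcal K}\sqrt n$. Cauchy–Schwarz bounds the sum of the remaining singular values. ∎

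## 3 Independent entries: some basic results

We use three known results.

**Finner's inequality** [6]. If $(\xi_{ij})_{i<j}$ are independent and $g_i\ge0$ depends only on the variables carrying the index $i$, then
$$\mathbb E\prod_ig_i\le\prod_i(\mathbb E g_i^2)^{1/2}.$$

**Talagrand's inequality**, as used in [9]. If $F$ is a convex $K$-Lipschitz function of independent variables with values in $[-L,L]$, then
$$\mathbb E\,e^{\lambda|F-\mathbb EF|}\le Ce^{C\lambda^2K^2L^2}.$$

**Uniform asymptotic freeness** [3, Theorem 2.6]. Let $X'$ be symmetric with zero diagonal. Suppose the entries of $\sqrt nX'$ above the diagonal are i.i.d. with a fixed centered law of variance one and finite third moment. Then $\mathbb EG_{\nu_{A+X'}}(z)-G_{\nu_A\boxplus\sigma}(z)\to0$, uniformly over $\operatorname{Im}z\ge2$ and over all symmetric matrices $A$.

By density, the last result gives
$$\sup_A\Big|\mathbb E\int f\,d\nu_{A+X'}-\int f\,d(\nu_A\boxplus\sigma)\Big|\to0\tag{3.1}$$
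for every $f\in C_0(\mathbb R)$. It also gives (3.1) for $f=f_\eta$. Indeed, $f_\eta-f_V\in C_0(\mathbb R)$, and both integrals of $f_V$ are within $V^{-1}+V^{-2}$ of $\int f_V\,d\nu_A$. This follows from the Hoffman–Wielandt inequality and Proposition 2.1. Now let $V\to\infty$.

Call a symmetric matrix *bipartite* if its indices split into two classes such that all entries within each class vanish. The following bound rests on the matching expansion of Godsil and Gutman [8].

**Proposition 3.1.** *Let $W$ be symmetric of even order $m$, with independent square integrable entries on and above the diagonal. Suppose that $\bar A=\mathbb EW$ is bipartite and that every off-diagonal entry has variance at least $1/n$. Then, with $u\sim N(0,1/n)$,*
$$|\mathbb E\det W|\ge\mathbb E\,|\det(\bar A+iu)| .$$

**Proof.** In the expansion of the determinant, a centered entry contributes only when it occurs twice, in a transposition. Therefore
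$$\mathbb E\det W=\sum_\pi(-1)^{|\pi|}\prod_{e\in\pi}\operatorname{Var}(W_e)\,\det\bar A^{(\pi)} .$$
Here $\pi$ runs over the matchings of the complete graph, and $\bar A^{(\pi)}$ is the principal submatrix on the unmatched indices.

A bipartite determinant of order $2k$ is $(-1)^k$ times a square. So all nonzero terms have sign $(-1)^{m/2}$, and lowering the variances to $1/n$ lowers the modulus of the sum. The sum then equals $\mathbb E\det(\bar A+iu)$, because $\mathbb Eu^{2k}=(2k-1)!!\,n^{-k}$. Finally, $\det(\bar A+iu)$ has constant sign, since the spectrum of $\bar A$ is symmetric. ∎

## 4 Statistics of the generalized Wigner ensemble

Let $X$ be real symmetric, with $X_{ij}=\xi_{ij}/\sqrt n$ for $i<j$ and $X_{ii}=\zeta_i/\sqrt n$. The variables are independent copies of $\xi$ and $\zeta$ respectively. From now on we assume:

- **(H1)** $\xi$ is symmetric, $\mathbb E\xi^2=1$, and $\mathbb E|\xi|^q\le e^{Cq^2}$ for all $q\ge1$.
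- **(H2)** $\zeta$ is symmetric, sub-Gaussian and not almost surely zero.
- **(H3)** $p=2\mu_n$ satisfies $1\le p=o(n)$.

The growth bound in (H1) is used only for odd $n$. Along even $n$ it suffices that all moments be finite.

Define the weighted law and the normalized energy by
$$d\mathbb P_{n,p}=\frac{|\det X|^p}{\mathbb E|\det X|^p}\,d\mathbb P,\qquad F_n=1+\frac2{np}\log\mathbb E|\det X|^p .$$
If $\xi\sim N(0,1)$ and $\zeta\sim N(0,2)$, the spectrum of $X/2$ under $\mathbb P_{n,p}$ is exactly the ensemble of [4] with $\beta=1$.

Put $h(x)=-\log\mathbb P(|\xi|\ge x)$. Then $h(x)\ge2\log x$ and $h(x)/\log x\to\infty$. Considering $x\le n^{1/4}$ and $x>n^{1/4}$ separately, we see that $p_n^*\to\infty$.

### 4.1 Spectral density of eigenvalues

Recall that $Y_i=\big(\sum_{j\ne i}X_{ij}^2-1\big)_+$.

**Theorem 4.1.** *Assume (H1)–(H3).*

1. *For every $f\in C_0(\mathbb R)$,*
$$\mathbb E_{n,p}\Big|\int f\,d\nu_X-\int f\,d\big(\rho[Y]\boxplus\sigma\big)\Big|\to0 .$$
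2. *If $\limsup p/p_n^*<1$, then $F_n\to0$ and $\nu_X\to\sigma$ weakly in $\mathbb P_{n,p}$-probability.*
3. *If $\liminf p/p_n^*>1$, then $\liminf F_n>0$ and*
$$\limsup_n\mathbb E_{n,p}\int\frac{\nu_X(dx)}{4+x^2}<\int\frac{\sigma(dx)}{4+x^2}.$$
*In particular, no subsequence of the mean spectral measures converges to $\sigma$.*

**Theorem 4.2.** *Under (H1)–(H3),*
$$F_n=\frac1p\log\mathbb E\,e^{p\,\ell(Y_1)}+o(1).$$

The error is additive, even when $F_n\to\infty$.

**Corollary 4.3.** *Assume (H1) and (H2). The semicircle law holds under $\mathbb P_{n,p}$ for every sequence $1\le p=o(n)$ if and only if $\xi$ is sub-Gaussian.*

Put $\sigma_y=\frac12(\delta_{-\sqrt y}+\delta_{\sqrt y})\boxplus\sigma$. For $y>1$ its support consists of two intervals [2, 12].

**Proposition 4.4.** *Assume (H2), and let $\xi$ be symmetric of variance one. In the two cases below, $\nu_X\to\sigma_y$ weakly in $\mathbb P_{n,p}$-probability.*

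1. *Suppose $h(x)\sim ax^\alpha$ with $a>0$ and $0<\alpha<2$. Then $p_n^*\sim\tau_*an^{\alpha/2}$, where $\tau_*=\frac\alpha2e^{1-\alpha/2}$. If $p\sim\tau an^{\alpha/2}$ with $\tau>\tau_*$, then*
$$y=(2\tau/\alpha)^{2/\alpha}>e^{2/\alpha-1}>1,\qquad F_n\to\tfrac2\alpha\log(\tau/\tau_*).$$
2. *Suppose $\mathbb P(|\xi|=x_j)=e^{-x_j}$ for $x_j=2^{2^j}$, $j\ge2$, and $|\xi|\le1$ otherwise. Along $n=x_k^{5/2}$, with $p\sim\tau n^{3/5}$ and $\tau>1$, we have $y=\tau$ and $F_n\to\log\tau$.*

In the first case a gap opens at once, with positive width. The limit is not a dilation of a law from [4]: by (2.1) its Cauchy transform is algebraic of degree three, whereas those of [4] have degree two. In the second case the moment is attained by rows having about $\tau n^{1/5}$ large entries.

### 4.2 The length of one row

Put $L=(n/p)^{1/5}$, so that $L\to\infty$ and $pL^4/n\to0$. For a row $\xi_1,\dots,\xi_{n-1}$, define
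$$Z=\frac1n\sum_j\xi_j^2\mathbf 1_{|\xi_j|>L},\qquad b=\frac1n\sum_j\xi_j^2\mathbf 1_{|\xi_j|\le L},\qquad N=\#\{j:|\xi_j|>L\}.$$
Then $Y=(Z+b-1)_+$ satisfies $|Y-Z|\le|b-1|$. Put $\mathcal M=\mathbb Ee^{p\ell(Z)}$, and let $\tilde{\mathbb E}$ be the expectation with density $e^{p\ell(Z)}/\mathcal M$. For fixed $\delta\in(0,1)$, put
$$\chi(x)=\min\big((1-\delta)h(x),\,2px^2/n\big)\mathbf 1_{x>L},\qquad\Sigma=\sum_j\chi(|\xi_j|).$$

**Lemma 4.5.**

1. *For fixed $\lambda>0$, both $\tilde{\mathbb E}e^{\lambda pN/n}$ and $\tilde{\mathbb E}e^{\lambda p|b-1|}$ are $e^{o(p)}$. Consequently $\mathbb Ee^{p\ell(Y)}=e^{o(p)}\mathcal M$.*
2. *$\mathbb Ee^{\Sigma}=e^{o(p)}$.*
3. *If $\limsup p/p_n^*<1$, then $\mathbb Ee^{(1+\gamma)p\ell(Z)}=e^{o(p)}$ for some $\gamma>0$.*

Two quantities measure the possible gains:
$$\Gamma_K=\sup\Big\{\ell\Big(\frac1n\sum_jx_j^2\Big)-\frac1p\sum_jh(x_j)\Big\},\qquad\Gamma'=\frac1p\log\Big(n\,\mathbb E(e\xi^2/n)^p\Big).$$
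The supremum runs over finite, possibly empty, lists of numbers $x_j>L$ with $\sum h(x_j)\le Kp$. In particular $\Gamma_K\ge0$.

**Lemma 4.6.** *Suppose $p\to\infty$. For every $\varepsilon\in(0,1/3)$ there is $K$ such that*
$$\frac1p\log\mathcal M\le\max(\Gamma_{2K},\Gamma')+2\varepsilon+o(1).$$

**Proof of Lemma 4.5.**

(1) Let $|\psi|\le L^2$ and $\bar\psi=\frac1n\sum_j(\psi(\xi_j)-\mathbb E\psi)$. Tilt each coordinate by $e^{\pm\lambda p\psi/n}$. For large $n$, the tilted density is at most $3/2$.

We have $\frac32q\le2q-q^2$ for $q\le\frac12$. So the tilted variable $\xi^2\mathbf 1_{|\xi|>L}$ is stochastically smaller than the sum of two independent untilted copies. By (2.3), the tilted mean of $e^{p\ell(Z)}$ is at most $2^{p+1}\mathcal M$. Hoeffding's lemma gives $\mathbb Ee^{\pm\lambda p\bar\psi}\le e^{\lambda^2p^2L^4/2n}$. Hence
$$\tilde{\mathbb E}e^{\lambda p|\bar\psi|}\le8^pe^{o(p)}.$$
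Apply this with $k\lambda$ in place of $\lambda$, use Jensen's inequality, and let $k\to\infty$. This removes the factor $8^p$.

Now take $\psi=\mathbf 1_{|\xi|>L}$ and $\psi=\xi^2\mathbf 1_{|\xi|\le L}$. The last assertion follows from $|\ell(Y)-\ell(Z)|\le|b-1|$, with Jensen's inequality for the lower bound.

(2) We have $\mathbb P(h(|\xi|)\ge s)\le e^{-s}$. By Hölder's inequality, $\xi^2e^{(1-\delta)h(|\xi|)}$ is integrable. Since $e^\chi-1\le\chi e^\chi$,
$$\log\mathbb Ee^\Sigma\le2p\,\mathbb E\big[\xi^2e^{(1-\delta)h(|\xi|)};\,|\xi|>L\big]=o(p).$$

(3) For small $\gamma$ and $\delta$, the definition of $p_n^*$ gives $(1+\gamma)p\,\ell(x^2/n)\le\chi(x)$ for $x>L$. By subadditivity, $(1+\gamma)p\,\ell(Z)\le\Sigma$. Apply (2). ∎

**Proof of Lemma 4.6.** Take $K=4\log(2/\varepsilon)+4$ and $\delta=\varepsilon/(2K)$. Let $Z_{\max}$ be the largest summand of $Z$. We split $\mathcal M$ into three parts.

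*First case: $\Sigma\le Kp$.* Deleting a large entry with $\chi=2px^2/n$ does not decrease $p\ell(Z)-\Sigma$. The remaining large entries satisfy $\sum h(x_j)\le2Kp$. So $p\ell(Z)-\Sigma\le p(\Gamma_{2K}+\varepsilon)$. By Lemma 4.5(2), this case contributes at most $e^{p(\Gamma_{2K}+\varepsilon)+o(p)}$.

*Second case: $\Sigma>Kp$ and $Z_{\max}\le(1-\varepsilon)Z$.* The indices split into two groups, each carrying at least $\varepsilon Z$. Indeed, if $Z_{\max}\ge Z/3$, isolate the largest entry. Otherwise, add entries until their sum reaches $Z/3$. One of the groups carries at least $\Sigma/2$.

Let $J$ be a uniform random subset of the indices, and use subscripts for partial sums. With probability at least $1/4$, we have both $Z_J\ge\varepsilon Z/2$ and $\Sigma_{J^c}\ge\Sigma/4$. For fixed $J$, the variables $Z_J$ and $\Sigma_{J^c}$ are independent. By (2.3), this case contributes at most
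$$4(2/\varepsilon)^p\,\mathcal M\,\mathbb P(\Sigma\ge Kp/4)\le4e^{-p+o(p)}\mathcal M\le\mathcal M/2 .$$

*Third case: $\Sigma>Kp$ and $Z_{\max}>(1-\varepsilon)Z$.* Here $\ell(Z)\le\ell(Z_{\max})+2\varepsilon$. Separating $Z_{\max}\le1$ from $Z_{\max}>1$, the contribution is at most
$$e^{2\varepsilon p}\big(e^p\,\mathbb P(\Sigma>Kp)+e^{p\Gamma'}\big)\le e^{2\varepsilon p}\big(1+e^{p\Gamma'}\big).$$
Adding the three bounds proves the lemma. ∎

### 4.3 Energy of the ensemble

**Proposition 4.7.** *For fixed $K$, we have $F_n\ge\Gamma_K-o(1)$. If $p\to\infty$, then also $F_n\ge\Gamma'-o(1)$.*

For the upper bound, let $A$ consist of the off-diagonal entries $X_{ij}$ with $|\xi_{ij}|>L$. Let $B$ consist of the other off-diagonal entries. Write $Z_i,b_i,N_i$ for the quantities of row $i$, so that $Z_i=(A^2)_{ii}$. Put
$$\Pi=\prod_ie^{p\ell(Z_i)/2},\qquad R_0=\frac1n\sum_i|b_i-1|,\qquad R_f=\Big|\int f\,d\nu_X-\int f\,d(\nu_A\boxplus\sigma)\Big|.$$

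**Proposition 4.8.** *Let $R$ be $R_0$ or $R_f$, where $f$ is $f_\eta$ or the real or imaginary part of $(z-x)^{-1}$, $\operatorname{Im}z>0$. For every fixed $\lambda>0$,*
$$\mathbb E\big[e^{\lambda npR}\,\Pi\big]\le e^{o(np)}\mathcal M^{n/2}.\tag{4.1}$$
*Moreover, for $0<\eta\le1$ there is $v=v(A)\in[\eta,2]$ such that*
$$|\det X|^p\le\Pi\,\exp\Big(\frac{np}2\big(-1+4\eta+R_{f_\eta}-d(A,v)\big)\Big).\tag{4.2}$$

**Proof of Proposition 4.7.** Let $m=2\lfloor n/2\rfloor$, and let $W$ be the upper left corner of $X$ of order $m$. If $n$ is odd, $\det X$ is affine in $\zeta_n$ with slope $\det W/\sqrt n$. Symmetry and convexity then give
$$\mathbb E|\det X|^p\ge\big(\mathbb E|\zeta|/\sqrt n\big)^p\,\mathbb E|\det W|^p .$$
So we may work with $W$.

*Step 1: perfect matchings.* Averaging $\det W$ over the signs of the entries leaves $(-1)^{m/2}\sum_\pi\prod_{e\in\pi}W_e^2$, summed over perfect matchings. Since $p\ge1$,
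$$\mathbb E|\det W|^p\ge(m-1)!!\,\big(n^{-p}\,\mathbb E|\xi|^{2p}\big)^{m/2}.$$
Stirling's formula gives $F_n\ge\Gamma'-1/p-o(1)$. When $m=n-1$, we use here that $0\le\log\mathbb E|\xi|^{2p}=O(p^2)=o(np)$.

*Step 2: simplifying a list.* Fix $\varepsilon\in(0,1)$ and a list admissible for $\Gamma_K$. Constants may depend on $K$ and $\varepsilon$, but not on the list. Call $\sum h(x_j)$ the *cost* and $\sum x_j^2$ the *mass*.

Let $x_1,\dots,x_a$ be the entries with $h(x_j)>\varepsilon p$, so that $a\le K/\varepsilon$. Call the others *cheap*. If the cheap mass is at most $\varepsilon\sum_{j\le a}x_j^2$, discard the cheap entries and put $k=s=0$.

Otherwise, let $x_*$ be a cheap entry maximizing $x^2/h(x)$. Let $s\ge0$ be maximal with $2^sh(x_*)\le\varepsilon p$. Let $k$ be minimal such that $k2^sh(x_*)$ is at least the cheap cost. Then $k\le2K/\varepsilon+1$. Replace the cheap entries by $k2^s$ copies of $x_*$. The mass does not decrease, and the cost increases by at most $\varepsilon p$.

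Let $ny$ be the new mass and $\kappa$ the new cost. In either case, $\ell(y)-\kappa/p$ is at least the value of the original list minus $\varepsilon$. Put $q=2^{a+k+s}$. We claim that
$$q\,(1+\ell(y))=O(p).\tag{4.3}$$
In the first case, $q=O(1)$ and $\ell(y)\le1+\sum_{j\le a}\log x_j^2\le1+Kp$. In the second case, $q=O(p/h(x_*))$ and $y=O(x_*^2)$, so $1+\ell(y)=O(h(x_*))$. This proves (4.3).

*Step 3: an orthogonal block.* For $1\le j\le a+k$, put
$$\mathsf S_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(a+k-j)},\qquad\mathsf H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes s}.$$
The $\mathsf S_j$ are symmetric, anticommute and square to $I$. The matrix $\mathsf S_j$ joins the vertices of the hypercube that differ in coordinate $j$. Also $\mathsf H^2=2^sI$. Therefore
$$T=\sum_{j\le a}x_j\,\mathsf S_j\otimes I+x_*\sum_{j>a}\mathsf S_j\otimes\mathsf H$$
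is a symmetric bipartite matrix of order $q$ with $T^2=nyI$. Up to signs, the nonzero entries of each row are exactly the new list. For the empty list, $T$ is the $1\times1$ zero matrix.

Place as many copies of $T$ as possible along the diagonal of an $m\times m$ array. They cover $m'>m-q$ indices.

*Step 4: change of measure.* Where the array has a nonzero entry $\pm x$, change the law of $\xi_{ij}$ as follows. Condition its modulus to be at least $x$. Independently, give it the prescribed sign with probability $1-L^{-2}$. Leave all other entries unchanged, and call the resulting law $\mathbb P'$.

Each changed entry has density at most $2e^{h(x)}$, and $h(x)\ge2\log L\to\infty$. Hence
$$\frac{d\mathbb P'}{d\mathbb P}\le e^{n\kappa/2+o(np)}.$$
Each changed $\xi_{ij}$ has variance at least $4L^{-2}(1-L^{-2})x^2\ge1$.

The mean $\bar A=\mathbb E'W$ has the same block form, with each $x$ replaced by
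$$n^{-1/2}(1-2L^{-2})\,\mathbb E\big[\,|\xi|\;\big|\;|\xi|\ge x\big].$$
So $\bar A$ is bipartite. On the covered indices, $\bar A^2$ is a scalar at least $(1-2L^{-2})^2y$.

Apply Proposition 3.1, and keep only the event $u^2\ge t$, where $t=\varepsilon+(1-y)_+$. This gives
$$|\mathbb E'\det W|\ge e^{-nt/2-o(n)}\big((1-2L^{-2})^2y+t\big)^{m'/2}\,t^{(m-m')/2}.$$
By (4.3), the logarithm of the right side is at least $\frac n2(\ell(y)-1-\varepsilon)-o(n)$. Finally, Jensen's inequality gives
$$\mathbb E|\det W|^p\ge e^{-n\kappa/2-o(np)}\,|\mathbb E'\det W|^p .$$
Thus $F_n\ge\Gamma_K-2\varepsilon-o(1)$. Let $\varepsilon\to0$. ∎

**Proof of Proposition 4.8.**

*Step 1: conditioning on $A$.* Put $r=n^{-2}\sum_iN_i\le1$. We show that, uniformly in $A$,
$$\mathbb E\big[e^{\lambda npR}\mid A\big]\le\exp\big(np\,(C\lambda\sqrt r+o(1))\big).\tag{4.4}$$
Given $A$, the remaining variables $\xi_{ij}$ are independent copies of $\xi$ conditioned on $|\xi|\le L$.

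The conditional mean of $R_0$ is at most $r+o(1)$. Changing one variable changes $R_0$ by at most $2L^2/n^2$. The bounded differences inequality gives (4.4), since $p^2L^4=o(np)$.

For $R_f$, we make three comparisons.

- Removing the diagonal changes $\int f\,d\nu_X$ by at most $Cn^{-3/2}\sum_i|\zeta_i|$. By (H2), its exponential moments at scale $np$ are $e^{o(np)}$.
- The function $f$ is a difference of convex Lipschitz functions, because $f''$ is integrable. So $\int f\,d\nu_{A+B}$ is a difference of convex $(C/n)$-Lipschitz functions of the remaining $\xi_{ij}$. By Talagrand's inequality, its fluctuations contribute at most $Ce^{C\lambda^2p^2L^2}=e^{o(np)}$.
- Couple $B$ with a copy $X'$ of the off-diagonal part of $X$, independent of $A$. Use the same value whenever $A_{ij}=0$ and $\sqrt n|X'_{ij}|\le L$. Then $\mathbb E[\frac1n\|B-X'\|_{\rm HS}^2\mid A]\le r+o(1)$. By Hoffman–Wielandt and (3.1), the conditional mean of $\int f\,d\nu_{A+B}$ is within $C\sqrt r+o(1)$ of $\int f\,d(\nu_A\boxplus\sigma)$.

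Together these prove (4.4).

*Step 2: averaging over $A$.* Given $\varepsilon>0$, bound $C\lambda\sqrt r$ by $\varepsilon+\lambda'r$. Finner's inequality and Lemma 4.5(1) give
$$\mathbb E\big[e^{\lambda'npr}\Pi\big]\le\big(\mathcal M\,\tilde{\mathbb E}e^{2\lambda'pN/n}\big)^{n/2}=e^{o(np)}\mathcal M^{n/2}.$$
This proves (4.1).

*Step 3: the pointwise bound.* Take $v$ from Proposition 2.1, applied to $\nu_A$. Then
$$\frac1n\log\det X^2\le\int f_\eta\,d\nu_X\le R_{f_\eta}+\frac1n\sum_i\log(Z_i+v^2)-d(A,v)-(v-\eta)^2 .$$
By (2.3), $\log(Z_i+v^2)\le\ell(Z_i)-1+v^2$. Also $v^2-(v-\eta)^2\le4\eta$. This proves (4.2). ∎

**Proof of Theorem 4.2.** Proposition 4.8, with $\eta\to0$, gives $F_n\le\frac1p\log\mathcal M+o(1)$.

For the reverse inequality, pass to a subsequence on which $p$ is bounded or tends to infinity. If $p$ is bounded, then $\mathcal M=e^{o(p)}$ by Lemma 4.5(3), while $F_n\ge-o(1)$ by Proposition 4.7. If $p\to\infty$, combine Lemma 4.6 with Proposition 4.7. Hence
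$$\mathbb E|\det X|^p=e^{-np/2+o(np)}\mathcal M^{n/2}.\tag{4.5}$$
Lemma 4.5(1) completes the proof. ∎

## 5 Proof of Theorem 4.1

Since the two bounds on the energy agree, each inequality in the upper bound is nearly an equality under $\mathbb P_{n,p}$.

**Proposition 5.1.**

1. *With $v=v(A)$ as in (4.2), $\limsup_n\mathbb E_{n,p}\,d(A,v)\le4\eta$.*
2. *$\mathbb E_{n,p}R\to0$ for each $R$ in Proposition 4.8.*
3. *If $\phi\ge0$ and $\tilde{\mathbb E}e^{\gamma p\phi(Z)}=e^{o(p)}$ for some $\gamma>0$, then $\mathbb E_{n,p}\frac1n\sum_i\phi(Z_i)\to0$.*

**Proof.** Equations (4.1), (4.2) and (4.5) give
$$\mathbb E_{n,p}e^{np\,d(A,v)/2}\le e^{2\eta np+o(np)}.$$
Jensen's inequality proves (1).

Next, suppose that $R\ge0$ satisfies (4.1) for one value $\lambda>0$. By (4.2), Cauchy–Schwarz and (4.5),
$$\mathbb E_{n,p}e^{\lambda npR/2}\le e^{2\eta np+o(np)}\,\mathcal M^{-n/2}\,\mathbb E\big[e^{npR_{f_\eta}}\Pi\big]^{1/2}\,\mathbb E\big[e^{\lambda npR}\Pi\big]^{1/2}\le e^{2\eta np+o(np)} .$$
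Jensen's inequality and $\eta\to0$ give $\mathbb E_{n,p}R\to0$. This proves (2). It also proves (3), because Finner's inequality shows that $R=\frac1n\sum_i\phi(Z_i)$ satisfies (4.1) with $\lambda=\gamma/2$. ∎

**Proof of Theorem 4.1.**

*Step 1: the spectrum.* Combine Proposition 2.2 with Proposition 5.1(1). Let first $\eta$ and then $\varepsilon$ tend to zero. We obtain
$$\mathbb E_{n,p}\sup_{\mathcal K}|G_{\nu_A}-G_{\rho[Z]}|\to0$$
for each compact $\mathcal K$ in the upper half-plane. Since $G_{\rho[y]}(z)=\frac1n\sum_iz/(z^2-y_i)$, we also have $\sup_{\mathcal K}|G_{\rho[Y]}-G_{\rho[Z]}|\le C_{\mathcal K}R_0$.

Now (2.2) and Proposition 5.1(2) prove part (1) for the real and imaginary parts of $(z-x)^{-1}$, $\operatorname{Im}z\ge2$. Density gives it for all $f\in C_0(\mathbb R)$. The same conclusion holds with $\rho[Z]$ in place of $\rho[Y]$.

*Step 2: below the threshold.* Lemma 4.5(3) and (4.5) give $F_n\to0$. Since $\mathcal M\ge1$, the same lemma allows us to take $\phi=\ell$ in Proposition 5.1(3). Thus $\rho[Z]\to\delta_0$ in probability, and $\nu_X\to\sigma$ by Step 1.

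*Step 3: above the threshold.* There are $\delta>0$ and $x=x(n)\ge2$ such that
$$h(x)\le(1-\delta)\,p\,\ell(u),\qquad u=x^2/n .$$
Since $h(x)>1$ and $\ell(u)\le u$, we have $x^2>n/p>L^2$. Put $k=\max(1,\lfloor1/u\rfloor)\le n-1$. Then $\ell(ku)=k\ell(u)\ge1/2$. Requiring $k$ given entries of the row to have modulus at least $x$ yields
$$\mathcal M\ge e^{p\ell(ku)-kh(x)}\ge e^{\delta p/2}.$$
Hence $\liminf F_n\ge\delta/2$.

As $p\to\infty$, Proposition 5.1(3) applies with $\phi=\mathbf 1_{[0,\delta/4]}$ and $\gamma=\delta/8$. So, with probability tending to one, at least half of the $Z_i$ exceed $\delta/4$.

Put $w=\int2(4+x^2)^{-1}\,d(\rho[Z]\boxplus\sigma)\le1/2$. Equation (2.1) at $z=2i$ reads
$$w(2+w)=1-\frac1n\sum_i\frac{Z_i}{Z_i+(2+w)^2}.$$
With probability tending to one, the right side is at most $1-c_\delta$ for a constant $c_\delta>0$. For $\sigma$ itself the right side equals $1$. Part (3) now follows from Step 1. ∎

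**Proof of Corollary 4.3.** Using $\ell(u)\le u$ for the lower bound and a fixed $x$ for the upper bound, we get
$$p_n^*/n\to\inf_{x\ge2}h(x)/x^2\in[0,\infty].$$
This infimum is positive exactly when $\xi$ is sub-Gaussian. In that case Theorem 4.1(2) applies to every $1\le p=o(n)$. Otherwise $p=2p_n^*$ satisfies (H3) for large $n$, and Theorem 4.1(3) applies. ∎

**Proof of Proposition 4.4.** Both laws satisfy (H1), and $p\to\infty$. We will exhibit a concave function $\omega\ge0$, with $\omega(0)=0$, having three properties:

- **(a)** $h(x)\ge(1-o(1))\,p\,\omega(x^2/n)$, uniformly in $x>L$.
- **(b)** $\ell-\omega$ has a positive maximum, attained only at $y$, and $\ell-\theta\omega\to-\infty$ at infinity for some $\theta<1$.
- **(c)** $\mathbb P(Z\ge y)\ge e^{-p\omega(y)-o(p)}$.

These properties suffice. By (a) and subadditivity, $\Sigma\ge p\min((1-2\delta)\omega(Z),2Z)$ for large $n$. Lemma 4.5(2) then gives, for every Borel set $U$,
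$$\frac1p\log\mathbb E\big[e^{p\ell(Z)};\,Z\in U\big]\le\max\Big(0,\ \sup_U\big(\ell-(1-2\delta)\omega\big)\Big)+o(1).$$
Let $\delta\to0$ and use (b) and (c). We obtain $F_n\to\ell(y)-\omega(y)$. We also find that, for each $\varepsilon>0$, the event $|Z-y|>\varepsilon$ has tilted probability at most $e^{-\gamma p}$ for some $\gamma>0$. Proposition 5.1(3) and Step 1 of the proof of Theorem 4.1 give $\nu_X\to\sigma_y$.

*First case.* Take $\omega(u)=u^{\alpha/2}/\tau$. The ratio $u^{\alpha/2}/\ell(u)$ has minimum $\tau_*$, attained at $u=e^{2/\alpha-1}$. This gives the asymptotics of $p_n^*$. For $\tau>\tau_*$, the function $\ell-\omega$ is maximal at $y=(2\tau/\alpha)^{2/\alpha}$, with value $\frac2\alpha\log(\tau/\tau_*)$. Property (a) is immediate, and a single entry of modulus at least $\sqrt{ny}$ gives (c).

*Second case.* Take $\omega(u)=\min(u/\tau,\,2\ell(u))$. Then (b) holds with $y=\tau$ and maximum $\log\tau$.

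For $x\in(x_{j-1},x_j]$ with $x>L$, we have $h(x)=x_j+o(1)$. If $j\le k$, this is at least $(1-o(1))x^2/x_k$, and $1/x_k\sim p/(\tau n)$. If $j>k$, then $x_j\ge n^{4/5}$, so $p\,\ell(x^2/n)=o(x_j)$. This proves (a).

Finally, $\lceil\tau n^{1/5}\rceil$ entries of modulus at least $x_k=n^{2/5}$ give $Z\ge\tau$, at cost $(1+o(1))p$. This is (c). ∎

In the second case $n\,\mathbb E(e\xi^2/n)^p\to0$, so the perfect matching bound $\Gamma'$ gives no gain. The value $\log\tau$ is reached in Proposition 4.7 through the Hadamard blocks.

## References

[1] G. Ben Arous, P. Bourgade, B. McKenna, *Exponential growth of random determinants beyond invariance*, Probab. Math. Phys. 3 (2022); arXiv:2105.05000.

[2] P. Biane, *On the free convolution with a semi-circular distribution*, Indiana Univ. Math. J. 46 (1997), 705–718.

[3] C. Bordenave, P. Caputo, *A large deviation principle for Wigner matrices without Gaussian tails*, Ann. Probab. 42 (2014), 2454–2496.

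[4] M. Bouali, *Generalized β-Gaussian Ensemble Equilibrium measure method*, arXiv:1409.0126.

[5] P. Bourgade, K. Mody, *Gaussian fluctuations of the determinant of Wigner matrices*, Electron. J. Probab. 24 (2019); arXiv:1811.06815.

[6] H. Finner, *A generalization of Hölder's inequality and some probability inequalities*, Ann. Probab. 20 (1992), 1893–1901.

[7] A. V. Geramita, J. Seberry, *Orthogonal Designs*, Marcel Dekker (1979).

[8] C. D. Godsil, I. Gutman, *On the matching polynomial of a graph*, in Algebraic Methods in Graph Theory, North-Holland (1981), 241–249.

[9] A. Guionnet, O. Zeitouni, *Concentration of the spectral measure for large matrices*, Electron. Commun. Probab. 5 (2000), 119–136.

[10] H. Huang, *Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture*, Ann. of Math. 190 (2019), 949–955.

[11] E. Lubetzky, Y. Zhao, *On replica symmetry of large deviations in random graphs*, Random Structures Algorithms 47 (2015), 109–146.

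[12] L. A. Pastur, *On the spectrum of random matrices*, Theoret. Math. Phys. 10 (1972), 67–74.

[13] T. Tao, V. Vu, *A central limit theorem for the determinant of a Wigner matrix*, Adv. Math. 231 (2012); arXiv:1111.6300.
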